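# Asynchronous Partitioned Dual Decomposition with Uncoordinated Timers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous dual decomposition for partitioned problems has been analyzed for nodes with identical exponential timers. This paper gives its convergence rate in physical time when the timers have unrelated speeds and laws. If every node keeps roughly to its own period, the dual gap is $O(T/t)$, where $T$ is the period of the slowest link. The multiplicative loss is polylogarithmic in the network size and the speed ratio, and it stays bounded as that ratio grows. The essentially cyclic analysis loses a polynomial factor in both. For independent renewal timers, with any number of dual steps per wake-up, we identify a time constant of the waiting-time law that governs the rate. We prove a matching lower bound for every law with bounded mean residual life. A law guarantees an $O(1/t)$ rate however active the other nodes are if and only if its stationary age has finite $\chi^2$-divergence from its waiting time.

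## I. Introduction

In a partitioned problem, the cost and the constraint of each agent involve only its own state and those of its neighbors. Notarnicola, Carli and Notarstefano [1] solve such problems by an asynchronous dual method, AsynPDD, in which a node acts when its local timer expires. Their proof needs all timers to have the same exponential law, and they leave independent, uncoordinated timers as an open problem.

The difficulty is that other timers are partly predictable. Between two wake-ups of a slow node, its neighbors may act arbitrarily often. The residual that the slow node sees on waking may then be small even though it is large at most other times.

Earlier work falls into two groups. The first uses independent sampling of blocks [2]–[4]. It gives $O(1/t)$ rates and allows unequal speeds, but it corresponds to memoryless timers.

The second treats cyclic or essentially cyclic orders [5]–[9]. Suppose that all $n$ blocks are updated in every window of $w$ updates. The decrease per window guaranteed in [7, eq. (3.32)] is smaller than that of a gradient step by a factor of order $nw$. With speed ratio $\rho$, $w$ can be of order $n\rho$. For quadratic costs and the plain cyclic order, Oswald [10] and Sun and Hong [11] reduce the loss to $\log^2n$.

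The contribution of this paper is twofold.

1. For timers that keep roughly to their own periods, the loss is at most of order $\min\{\log^2n+\log^3\rho,\ n^2\}$ (Theorem III.4). This holds for every realization and for general convex data. The term $\log^2n$ is necessary (Theorem IV.2). A polylogarithmic bound follows for all light-tailed waiting times.

2. For independent renewal timers, with any number of steps per wake-up, the rate is governed by a time constant $\Theta_N(\nu)$ (Theorems III.7 and IV.3). It depends only on a node's own law $\nu$ and on the total wake-up rate $N$ of the network. It is bounded in $N$ for Gamma laws of shape $1\le k<2$, logarithmic for $k=2$, and of order $N^{(k-2)/(k+1)}$ for $k>2$.

Several ideas are borrowed. The dyadic chaining in Theorem III.4 is that of the Rademacher–Menshov theorem [13]. Theorem IV.2 uses the logarithmic growth of triangular truncation, as in [10]. Lemma III.6 is a quantitative substitute for the fact that Poisson arrivals see time averages [14]. Theorem IV.3 uses smooth convex interpolation [15].

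Section II describes the problem and the timers. Section III proves the rates, and Section IV constructs the worst-case instances.

## II. Problem Set-up and Timer Models

### A. Problem Set-up

Consider a connected undirected graph with $n\ge2$ nodes and neighbor sets $\mathcal N_i$. We call its edges *links*. The problem is

$$
\min_x\ \sum_{i=1}^n f_i(x_i,\{x_j\}_{j\in\mathcal N_i})\quad\text{subj. to}\quad (x_i,\{x_j\}_{j\in\mathcal N_i})\in X_i,\quad i=1,\dots,n. \tag{1}
$$

We keep the hypotheses of [1].

**Assumption II.1.** Each $f_i$ is finite and $\sigma_i$-strongly convex. Each $X_i$ is compact and convex. Some $x$ has all its local parts in the relative interiors of the sets $X_i$. □

### B. Timer Models

As in [1], a dual step and the primal updates that it triggers form one instantaneous operation. Simultaneous steps are executed one after another.

**Assumption II.2 (Regular timers).** There are $T_i>0$ and $b\ge1$ such that node $i$ makes at least one and at most $b$ dual steps in every interval $[s,s+T_i)$. □

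This covers periodic timers with arbitrary periods and phases, and with bounded drift or jitter. No randomness is required.

**Assumption II.3 (Renewal timers).** The wake-up times of the nodes are independent stationary renewal processes. Node $i$ has waiting-time law $\nu_i$ on $(0,\infty)$ with finite mean $m_i$, and $\sum_i1/m_i\le N$. At each wake-up a node makes a finite positive number of consecutive dual steps. These numbers are independent of the timers and otherwise arbitrary. □

Stationarity expresses the absence of a common time origin. The model of [1] is the case of identical exponential laws and single steps. Multiple steps cover nodes that do extra work when awake, as well as timers that fire in bursts.

## III. Partitioned Dual Decomposition with Uncoordinated Timers

### A. Dual Decomposition Set-up

Node $i$ stores the copies $y^{(i)}=(x_i^{(i)},\{x_j^{(i)}\}_{j\in\mathcal N_i})$ and the multipliers $\lambda_i^{(i,j)},\lambda_j^{(i,j)}$, $j\in\mathcal N_i$. For a link $e=\{i,j\}$ with $i<j$, put

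$$
z_e=\big(\lambda_i^{(i,j)}-\lambda_i^{(j,i)},\ \lambda_j^{(i,j)}-\lambda_j^{(j,i)}\big),\qquad (By)_e=\big(x_i^{(i)}-x_i^{(j)},\ x_j^{(i)}-x_j^{(j)}\big).
$$

The partial Lagrangian of [1] is $\sum_if_i(y^{(i)})+\langle z,By\rangle$. Let $y(z)$ be its minimizer over $\mathcal Y=\prod_iX_i$, and let $-g(z)$ be its minimum. Then $g$ is convex, with gradient $u=\nabla g(z)=-By(z)$. A dual step of node $i$ in AsynPDD is

$$
z^+=z-\alpha_iP_iu, \tag{2}
$$

where $P_i$ is the coordinate projection onto the links at $i$.

Let $L$ be a Lipschitz constant of $\nabla g$, and let $\ell_i$ be one of $P_i\nabla g$ along the range of $P_i$. One may always take $\ell_i=|\mathcal N_i|/\sigma_i+\max_{j\in\mathcal N_i}1/\sigma_j$ and $L=\max_i\ell_i$.

**Assumption III.1.** The step-sizes satisfy $\alpha_i\le1/\ell_i$ and $\gamma\le\alpha_iL\le1/\gamma$ for some $\gamma\in(0,1]$. □

**Remark III.2.** These block constants differ from those in [1]. For a node of degree $d$, with all costs equal to $\frac\sigma2|\cdot|^2$ and inactive constraints, the block curvature is $(d+1)/\sigma$. This exceeds the value $\sqrt{8d}/\sigma$ of [1] when $d\ge6$. □

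Assumptions II.1 and III.1 hold from now on. The letters $C,c$ denote positive absolute constants unless stated otherwise.

Let $V=\operatorname{span}(B\mathcal Y)$. The function $g$ is constant along $V^\perp$. It is coercive on $V$, because $0\in\operatorname{ri}(B\mathcal Y)$. Hence its initial sublevel set is $Z+V^\perp$ with $Z\subset V$ compact, and it has a minimizer $z^\star\in Z$. Since $By(z^\star)=0$, the vector $y^\star=y(z^\star)$ consists of copies of the solution of (1).

Write $\Delta=g(z)-g(z^\star)$, and $\Delta(t)$ for its value at time $t$. Strong convexity of the Lagrangian gives

$$
\sum_i\sigma_i|y^{(i)}(z)-y^{\star(i)}|^2\le2\Delta .
$$

Every upper bound on $\Delta$ below therefore also bounds the primal error.

For the analysis, assign each link to one endpoint, its *owner*. Let $\Pi_i$ project onto the links owned by $i$, and set

$$
R=\max_{z\in Z}|z-z^\star|,\qquad r_i=\max_{z\in Z}|\Pi_i(z-z^\star)|.
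$$

On the sublevel set, convexity and smoothness give

$$
\Delta\le R|u|,\qquad \Delta\le\sum_ir_i|\Pi_iu|,\qquad \frac{|u|^2}{2L}\le\Delta\le\frac{LR^2}2\le\frac L2\sum_ir_i^2. \tag{3}
$$

We also use the standard inequality [16, Thm. 2.1.5]

$$
g(z')-g(z)-\langle u,z'-z\rangle\ge\frac1{2L}|u'-u|^2,\qquad u'=\nabla g(z'). \tag{4}
$$

In the proofs we divide $g$ by $L$ and multiply the step-sizes by $L$, so that $L=1$.

**Lemma III.3.** *Let $L=1$.*

*(i) If a step (2) decreases $g$ by $\delta$, then $\alpha_i|P_iu|^2\le2\delta$. Hence $|P_iu|^2$ and $|z^+-z|^2$ are at most $2\delta/\gamma$. Moreover, $|P_iu^+|\le|P_iu|$.*

*(ii) If consecutive steps of one node lead from $z$ to $z'$ and decrease $g$ by $\delta$, then $|u'-u|^2\le6\delta$.*

*Proof.* Part (i) follows from the descent lemma and the nonexpansiveness of a gradient step within the block. For (ii), let $u_k$ be the gradients used in the steps. By (i),

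$$
\langle u',z'-z\rangle\le|P_iu'|\sum_k\alpha_i|P_iu_k|\le\sum_k\alpha_i|P_iu_k|^2\le2\delta .
$$

Now apply (4) with $z$ and $z'$ exchanged. ∎

### B. AsynPDD with Regular Timers

**Theorem III.4.** *Let Assumption II.2 hold on $[0,t]$. Put*

$$
T=\max_{\text{links }\{i,j\}}\min\{T_i,T_j\},\qquad \rho=\frac{T}{\min_iT_i},\qquad \kappa=b\,\min\{\log^2(2bn)+\log^3\rho,\ n^2\}.
$$

*Then*

$$
\Delta(t)\le C\,\frac{\kappa\,LR^2}{\gamma}\,\frac Tt .
$$

*Proof.* We study one window of length $T$ in which $g$ decreases by $\delta$, and we put $D=2\delta/\gamma$. The proof has four parts. We (i) define a weighted integral $Y$ of the squared gradient, (ii) bound it by a Haar expansion, (iii) bound it independently of $\rho$, and (iv) derive the rate.

*(i) Dyadic time.* Rescale the window to $[0,1)$. An *interval of level $l$* is a dyadic interval of length $2^{-l}$. Let

$$
k_i=\max\{0,\lfloor\log_2(T/T_i)\rfloor\},\qquad K=\max_ik_i,\qquad J=K+\lceil\log_2(2bn)\rceil .
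$$

Node $i$ makes at most $2b$ steps in each interval of level $k_i$, and at least one if $T_i\le T$. Give each link $e$ to an endpoint with the smaller period, and let $k_e$ be the level of that endpoint.

An interval of level $K$ contains at most $2bn$ steps. Move the steps within such intervals, keeping their order, so that each interval of level $J$ contains at most one. On each interval of level $J$, let $z(\cdot)$ and $u(\cdot)$ be the iterate and the gradient at its start. With $\|\cdot\|$ the norm of $L^2[0,1)$, define

$$
Y=\sum_e2^{k_e}\|u_e\|^2 .
$$

Let $D_e$ be the sum of the squared lengths of the changes of $z_e$. By Lemma III.3, $\sum_eD_e\le D$. Also,

$$
z_e\ \text{changes at most}\ 4b\max\{1,2^{k_e-l}\}\ \text{times in an interval of level } l. \tag{5}
$$

*(ii) Polylogarithmic bound.* Let $\mathsf A_l$ be the operator that averages over intervals of level $l$, and let $d_l=\mathsf A_{l+1}-\mathsf A_l$ for $0\le l<J$. Put

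$$
U_l=2^l\|d_lu\|^2,\qquad Y_l=\sum_e2^{k_e}\|d_lu_e\|^2,\qquad Q=\sum_l\sqrt{U_l}.
$$

By orthogonality, $\sum_lY_l\le Y$. For any function $v$, the modulus $|d_lv|$ is constant on each interval of level $l$, and $2^l\|d_lv\|^2$ is the sum of the squares of these constants. Therefore (5) gives

$$
2^l\|d_lz_e\|^2\le4b\max\{1,2^{k_e-l}\}D_e .
$$

By the Cauchy–Schwarz inequality,

$$
c_l:=2^l|\langle d_lu,d_lz\rangle|\le2\sqrt{bD}\,\big(U_l+Y_l\mathbf 1_{l<K}\big)^{1/2}.
$$

Adding two copies of (4) gives $|u(s)-u(s')|^2\le\langle u(s)-u(s'),z(s)-z(s')\rangle$. Average this over pairs $s,s'$ in the same interval of level $j$. The result is

$$
\|u-\mathsf A_ju\|^2\le\langle u-\mathsf A_ju,\ z-\mathsf A_jz\rangle=\sum_{l\ge j}\langle d_lu,d_lz\rangle .
$$

Thus $U_j\le\sum_{l\ge j}2^{j-l}c_l$. Take square roots, sum over $j$, and apply Hölder's inequality:

$$
Q\le4\sum_l\sqrt{c_l}\le6(bD)^{1/4}\big(J^{1/2}Q^{1/2}+K^{3/4}Y^{1/4}\big). \tag{6}
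$$

Next, fix a link $e$ and an interval $I$ of level $k_e$. Its owner makes a step at some $\tau_{e,I}\in I$. Expanding $u_e-\mathsf A_{k_e}u_e$ in the differences $d_l$ gives

$$
\max_I|u_e|\le|u_e(\tau_{e,I})|+2\sum_{l\ge k_e}\max_I|d_lu_e| .
$$

Summed over the pairs $(e,I)$, the squares of the first term total at most $D$, by Lemma III.3. For fixed $l$, the squares of $\max_I|d_lu_e|$ over the pairs with $k_e\le l$ total at most $U_l$. Since $Y$ is the sum over $(e,I)$ of the mean of $|u_e|^2$ on $I$, Minkowski's inequality yields

$$
\sqrt Y\le Q':=\sqrt D+2Q .
$$

By (6), $Q'\le\sqrt D+12(bD)^{1/4}(J^{1/2}+K^{3/4})\sqrt{Q'}$. Hence

$$
Y\le Cb(J^2+K^3)D. \tag{7}
$$

*(iii) Bound independent of the speeds.* Fix an interval $I$ of level $j$, and let $\omega_I=\max_{s,s'\in I}|u(s)-u(s')|$. Let $\delta_I,D_I,Y_I$ be the contributions of $I$ to $\delta,D,Y$. For every $s\in I$ there is $s'\in I$ with $|u(s')-u(s)|\ge\omega_I/2$. By (4),

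$$
\omega_I^2/8\le\delta_I+|\langle u(s),z(s')-z(s)\rangle| .
$$

We split the inner product according to the levels of the links.

The links with $k_e\le j$ are changed by at most $2bn$ steps in $I$. For each such step, replace $u(s)$ by the gradient used in that step, which differs from it by at most $\omega_I$. These links then contribute at most $2\delta_I+\omega_I\sqrt{2bnD_I}$.

By (5), the remaining links contribute at most $2\sqrt{bD_I}\,\big(\sum_e2^{k_e-j}|u_e(s)|^2\big)^{1/2}$. The mean of this over $s\in I$ is at most $2\sqrt{bD_IY_I}$.

It follows that $\omega_I^2\le C(bnD_I+\sqrt{bD_IY_I})$. Thus, for every $j$,

$$
\sum_{I\text{ of level }j}\omega_I^2\le C\big(bnD+\sqrt{bDY}\big).
$$

Each owner $i$ makes a step at some time $\tau$ in every interval $I$ of level $k_i$, and $|\Pi_iu|\le|P_iu(\tau)|+\omega_I$ on $I$. Squaring and summing over $i$ and $I$ gives $Y\le2D+Cn(bnD+\sqrt{bDY})$. Therefore

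$$
Y\le Cbn^2D. \tag{8}
$$

*(iv) The rate.* Let $\Delta_k$ be the gap after $k$ windows. In the next window, $Y\ge\|u\|^2\ge(\Delta_{k+1}/R)^2$ by (3). So (7) and (8) give

$$
\Delta_k-\Delta_{k+1}\ge\Delta_{k+1}^2/M,\qquad M=C\kappa R^2/\gamma\ge\Delta_0 .
$$

If $\Delta_{k+1}\ge\Delta_k/2$, this implies $1/\Delta_{k+1}-1/\Delta_k\ge1/(2M)$. Otherwise that difference is at least $1/\Delta_k\ge1/M$. Hence $\Delta_k\le2M/(k+1)$, and we take $k=\lfloor t/T\rfloor$. ∎

The proof uses only convexity, smoothness, and the fact that a coordinate belongs to at most two blocks. It therefore applies to block coordinate gradient descent in general. With $\rho=1$, it extends the $\log^2n$ bound of [10], [11] from quadratics to all smooth convex functions. The polynomial lower bounds of [12] arise when $L$ is much larger than the block constants, which is accounted for here by $L/\gamma$.

**Corollary III.5.** *Suppose that each node starts its timer at time $0$ and makes one step per wake-up. Let its waiting times $W$ be i.i.d. with mean $m_i$ and $\mathbb E e^{W/(am_i)}\le2$. For $t\ge\max_im_i$ and $\eta\in(0,1)$, put $\Lambda=\log\frac{2nt}{\eta\min_im_i}$. Then, with probability at least $1-\eta$,*

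$$
\Delta(t)\le C(a)\,\Lambda^5\,\frac{LR^2}\gamma\,\frac{\max_im_i}t .
$$

*Proof.* Take $T_i=C_1\Lambda m_i$ and $b=\lceil C_2\Lambda\rceil$. A waiting time reaches $T_i$ with probability at most $2e^{-C_1\Lambda/a}$. By the Paley–Zygmund inequality, it exceeds $m_i/2$ with probability at least $c(a)$. For $C_2/C_1$ large, Chernoff's bound then shows that $b$ consecutive waiting times sum to less than $T_i$ with probability at most $e^{-c'(a)b}$.

Apply a union bound over the first $b\lceil1+t/T_i\rceil$ waiting times of every node. For suitable $C_1,C_2$ depending on $a$, Assumption II.2 holds on $[0,t]$ with probability at least $1-\eta$. Theorem III.4 applies with $\kappa\le C(a)\Lambda^4$. ∎

### C. AsynPDD with Renewal Timers

We now allow arbitrary laws and any number of steps per wake-up. Let $\nu$ have mean $m$ and survival function $S(a)=\nu((a,\infty))$. The stationary *age* $A$, that is, the time since the last wake-up, has density $S/m$. For bounded Lipschitz $\varphi:[0,\infty)\to\mathbb R$, put

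$$
\mathcal D_N(\varphi)=\varphi(0)^2+\int\varphi^2\,d\nu+\frac1N\int\varphi'^2S\,da .
$$

The *time constant* $\Theta_N(\nu)\in(0,\infty]$ is the least $\Theta$ such that

$$
\Big(\int\varphi S\,da\Big)^2\le m\,\Theta\,\mathcal D_N(\varphi)\qquad\text{for all such }\varphi. \tag{9}
$$

It is nondecreasing in $N$, and $\varphi\equiv1$ shows that $\Theta_N\ge m/2$.

One can read $\varphi(a)$ as the residual of a node at age $a$. The first two terms of $\mathcal D_N$ measure what the node sees at its wake-ups. The last measures the decrease of $g$ that the other nodes must produce in order to change the residual in between.

**Lemma III.6.** *Let Assumption II.3 hold and let $t\ge1/N$. Put $X(s)=|\Pi_iu(s)|$ for $s\in[t,2t)$, and $X(s)=0$ otherwise. With $\tau$ ranging over the wake-ups of node $i$,*

$$
\Big(\mathbb E\!\int X\,ds\Big)^2\le t\,\Theta_N(\nu_i)\,\mathbb E\Big[\sum_\tau\big(X(\tau^-)^2+X(\tau)^2\big)+3\sum_s\big(X(s)-X(s^-)\big)^2\Big].
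$$

*Proof.* Condition on the numbers of steps, and drop the index from $\nu_i$ and $m_i$. Regard the timers as running on the whole real line, with wake-ups before time $0$ ignored by the algorithm.

Let $X^\tau(a)$ be the value that $X(\tau+a)$ would take if node $i$ never woke after $\tau$. It agrees with $X(\tau+a)$ until the next wake-up of $i$. By the renewal property, it is independent of the waiting time that follows $\tau$. Define

$$
\varphi(a)=\mathbb E\sum_\tau X^\tau(a).
$$

Then $\int\varphi S\,da=\mathbb E\int X\,ds$.

The expected number of $\tau$ with $\tau+a\in[t,2t)$ is $t/m$. Hence $\varphi$ is bounded, and $\varphi(a)^2\le(t/m)\,\mathbb E\sum_\tau X^\tau(a)^2$. Almost surely no wake-up of $i$ coincides with another wake-up, with $t$, or with $2t$. Therefore

$$
\varphi(0)^2+\int\varphi^2d\nu\le\frac tm\,\mathbb E\sum_\tau\big(X(\tau)^2+X(\tau^-)^2\big). \tag{10}
$$

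Let $\mathcal S$ consist of $t$, $2t$, and the wake-ups of the other nodes between them. It is independent of timer $i$, and $\mathbb E|\mathcal S|\le Nt+2\le3Nt$. For $p=0,1,2$, define a measure on $(0,\infty)$ by

$$
\mu_p(I)=\mathbb E\sum_\tau\ \sum_{s\in\mathcal S:\ s-\tau\in I}\big|\text{jump of }X^\tau\text{ at }s-\tau\big|^p ,
$$

where $\mu_0$ counts the pairs $(\tau,s)$.

By stationarity of timer $i$, the measure $\mu_0$ has density at most $3Nt/m$. The jumps are bounded, so $\mu_1$ and $\mu_2$ have bounded densities $q_1$ and $q_2$. The Cauchy–Schwarz inequality gives $q_1^2\le(3Nt/m)\,q_2$. Since $X^\tau$ changes only through these jumps, $\varphi$ is Lipschitz with $|\varphi'|\le q_1$.

A jump of $X^\tau$ at age $a$ is an actual jump of $X$ when the waiting time after $\tau$ exceeds $a$. This has probability $S(a)$. Hence

$$
\frac1N\int\varphi'^2S\,da\le\frac{3t}m\int q_2S\,da\le\frac{3t}m\,\mathbb E\sum_s\big(X(s)-X(s^-)\big)^2. \tag{11}
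$$

Insert (10) and (11) into (9). ∎

**Theorem III.7.** *Let Assumption II.3 hold. For every choice of owners and every $t>0$,*

$$
\mathbb E\,\Delta(t)\le\frac{136\,L}{\gamma\,t}\sum_{i:\,r_i>0}\Theta_N(\nu_i)\,r_i^2 .
$$

*Proof.* Put $M=\gamma^{-1}\sum_{i:\,r_i>0}\Theta_N(\nu_i)r_i^2$ and $\psi(t)=t\,\mathbb E\Delta(t)$.

Let $t\ge1/N$, and sum over $i$ the brackets in Lemma III.6. By Lemma III.3(i), their first terms total at most $4\Delta(t)/\gamma$. By Lemma III.3(ii), the squared jumps at wake-ups total at most $6\Delta(t)$. By (3), those at $t$ and $2t$ total at most $4\Delta(t)$. The brackets therefore sum to at most $34\Delta(t)/\gamma$.

Since $\Delta$ is nonincreasing, (3) and the Cauchy–Schwarz inequality give

$$
t\,\mathbb E\Delta(2t)\le\sum_ir_i\,\mathbb E\int_t^{2t}|\Pi_iu|\,ds\le\sqrt{34\,M\,t\,\mathbb E\Delta(t)} .
$$

That is, $\psi(2t)\le\sqrt{136\,M\psi(t)}$.

For $t\le2/N$, (3) gives $\psi(t)\le\sum_ir_i^2/N\le2M$, because $1/N\le m_i\le2\Theta_N(\nu_i)$. Repeated doubling now gives $\psi(t)\le136M$ for all $t$. ∎

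**Proposition III.8.** *Let $f$ be the density of the absolutely continuous part of $\nu$. Then*

$$
\Theta_\infty(\nu):=\sup_N\Theta_N(\nu)=\frac1m\int_{\{S>0\}}\frac{S^2}f\,da=m\Big(1+\chi^2\big(\mathrm{law}(A)\,\|\,\nu\big)\Big).
$$

*In particular, $\Theta_\infty\ge m$, with equality only for the exponential law. For $m=1$ and $N\ge2$ the following hold, with implied constants depending on the law.*

| Waiting-time law | $\Theta_N$ |
|---|---|
| exponential | at most $1$ |
| uniform on $[0,2]$ | at most $4/3$ |
| Gamma or Weibull, shape $1\le k<2$ | $\asymp1$ |
| Gamma or Weibull, shape $k=2$ | $\asymp\log N$ |
| Gamma or Weibull, shape $k>2$ | $\asymp N^{(k-2)/(k+1)}$ |
| supported in $[a_0,a_1]$ with $a_0>0$ | $\asymp N$ |

*Proof.* Letting $N\to\infty$ removes the derivative term from (9). The upper bound on $\Theta_\infty$ is then the Cauchy–Schwarz inequality.

For the lower bound, bounded Lipschitz functions are dense in $L^2(\delta_0+\nu+S\,da)$, so any bounded Borel $\varphi$ may be used. Take $\varphi=\min\{j,S/f\}$ on $\{S>0\}$. Set it to zero elsewhere, and also on a Lebesgue-null set carrying $\delta_0$ and the singular part of $\nu$. Then $\int\varphi^2d\nu\le\int\varphi S\,da$, so $\Theta_\infty\ge\frac1m\int\varphi S\,da$. Let $j\to\infty$. The divergence vanishes only if $\nu$ has density $S/m$, which characterizes the exponential law.

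The first three rows follow from this formula and from $\Theta_N\ge m/2$.

For shape $k\ge2$, we have $f(a)\asymp a^{k-1}$ on $(0,1]$ and $f/S$ bounded below on $[1,\infty)$. Let $\xi=N^{-1/(k+1)}$ and $I=\xi^{2-k}+\int_\xi^1a^{1-k}da$. Use

$$
\int_0^\xi|\varphi|\,da\le\xi|\varphi(0)|+\xi^{3/2}\Big(\int_0^\xi\varphi'^2da\Big)^{1/2},
$$

and apply the Cauchy–Schwarz inequality against $\nu$ on $[\xi,\infty)$. Since $N\xi^3=\xi^{2-k}$, this gives $\Theta_N\lesssim I$. Conversely, let $\varphi$ equal $a\xi^{-k}$ on $[0,\xi]$, $a^{1-k}$ on $[\xi,1]$, and $1$ afterwards. Then $\int\varphi S\,da\gtrsim I$ and $\mathcal D_N(\varphi)\lesssim I$.

Finally, suppose that the mean residual life is at most $\beta$, that is,

$$
\int_a^\infty S\le\beta S(a)\qquad\text{for all }a\ge0. \tag{12}
$$

Integration by parts gives $|\int\varphi S|\le m|\varphi(0)|+\beta\int|\varphi'|S$. Hence

$$
\Theta_N\le m+N\beta^2. \tag{13}
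$$

In the last row we may take $\beta=a_1$. The matching lower bound uses $\varphi(a)=\sin(\pi a/a_0)\mathbf 1_{a\le a_0}$. ∎

## IV. Worst-Case Instances

Both lower bounds use a star whose leaves own the links. The hub has a timer so slow that it does not act within the horizon considered.

**Lemma IV.1.** *Let $F$ be a finite $1$-strongly convex function of a vector with one block per leaf. Let $\Phi=F^*$, and let $z^0$ be given. There is an instance of (1) on the star that satisfies Assumption II.1, with $L=\ell_i=1$, and has the following property. Started from zero multipliers, the leaves perform block gradient steps on $\Phi$ from $z^0$, and the gap and the radii are those of $\Phi$.*

*Proof.* Give the hub, node $0$, a scalar state that all constraint sets fix at zero. Give each leaf $j$ the cost $\frac12|\cdot|^2$ and the set $X_j=\{0\}$. The hub's copies $y$ of the leaf states range over a large ball centered at $0$, and its cost is $F(-y)+\langle z^0,y\rangle+\frac12x_0^2$.

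Then $g$ is $1$-smooth and does not depend on the multipliers of $x_0$. It equals $\Phi(z+z^0)$ wherever $\nabla\Phi(z+z^0)$ lies in the ball. Since $F$ is finite, $\Phi$ is coercive. For a large ball, the equality therefore holds on a neighborhood of the initial sublevel set of $\Phi$. By convexity, the two sublevel sets coincide after translation. ∎

In this section $\alpha_i=1$, so $\gamma=1$.

**Theorem IV.2.** *Consider a star with an even number $k\ge4$ of leaves. The leaves have period $1$ and make single steps in cyclic order. For every sufficiently large integer $t$, there is an instance with*

$$
\Delta(t)\ge c\,\frac{LR^2\log^2k}{t}.
$$

*Proof.* Identify each block $\mathbb R^2$ with $\mathbb C$, and put $\mu=(\log^2k)/t$. Let $H$ be the Hermitian circulant matrix with eigenvalue $\mu$ on the constant unit vector $v$, eigenvalue $1$ at the frequencies $1,\dots,k/2-1$, and eigenvalue $1/2$ at the others. Take $\Phi(z)=\frac12z^*Hz$. With $H_<$ the strictly lower triangular part of $H$, one sweep maps $z$ to $z-(I+H_<)^{-1}Hz$.

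Let $\omega$ be the value of $v^*(I+H_<)v$ at $\mu=0$. Its real part is $1-H_{11}/2\in[\frac12,1]$. The entries on the $j$-th subdiagonal of $H$ have imaginary part $\cot(\pi j/k)/(2k)$ for odd $j$, and $0$ for even $j$. Pairing $j$ with $k-j$ gives

$$
\operatorname{Im}\omega=\frac1{2k}\sum_{j\text{ odd},\ j<k/2}\Big(1-\frac{2j}k\Big)\cot\frac{\pi j}k\ \ge\ c\log k .
$$

At $\mu=0$, the adjugate of $H$ is a positive multiple of $vv^*$. By the implicit function theorem, $\det(H-\theta(I+H_<))=0$ has a root $\theta=\mu/\omega+O_k(\mu^2)$. For large $t$,

$$
|1-\theta|^2=1-\frac{2\mu\operatorname{Re}\omega}{|\omega|^2}+O_k(\mu^2)\ge1-\frac Ct .
$$

Start at an eigenvector of the sweep with eigenvalue $1-\theta$. Then $\Delta(t)=|1-\theta|^{2t}\Delta(0)\ge c\,\Delta(0)$, and $\Delta(0)=\mu R^2/2$. ∎

For renewal timers, fix a law $\nu$ with mean $m$ and a rate $N\ge8/m$. The *test network* is a star with $k=\lfloor Nm/2\rfloor$ *ordinary* leaves of law $\nu$ and two *clock* leaves of deterministic period $p=8/N$. With a slow hub, its total rate is at most $N$. By (13), each clock has time constant at most $9p\le18\Theta_N(\nu)$. On this network, Theorem III.7 thus gives $\mathbb E\Delta(t)\le C\Theta_N(\nu)/t$ whenever $L=1$ and $\sum_ir_i^2\le12$.

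**Theorem IV.3.** *Suppose that one of the following holds.*

*(a) The law $\nu$ satisfies (12), and $\Theta=(m/\beta)^2\,\Theta_N(\nu)$.*

*(b) The law $\nu$ is arbitrary, $\Theta<\Theta_\infty(\nu)$, and $N$ is sufficiently large.*

*Then for every sufficiently large $t$ there are an instance on the test network, with $L=1$ and $\sum_ir_i^2\le12$, and an integer $M_0$, such that*

$$
\Pr\big(\Delta(t)\ge c\,\Theta/t\big)\ge\tfrac12
$$

*whenever every wake-up comprises at least $M_0$ steps.*

*Proof.* We (i) choose a residual profile, (ii) prescribe residual sizes as functions of the order of wake-ups, (iii) realize them by one convex function, and (iv) show that the algorithm follows them.

*(i) The profile.* We claim that there is a bounded Lipschitz $\varphi$ with

$$
\mathbb E\varphi(A)=1,\qquad \mathcal D_N(\varphi)+\frac{\mathbb E\varphi(A)^2}k\le\frac{Cm}\Theta. \tag{14}
$$

In case (b), take $\varphi$ with $\mathbb E\varphi(A)=1$ and $\mathcal D_{N_0}(\varphi)\le m/\Theta$ for some $N_0$. Then let $N$, and with it $k$, be large.

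In case (a), take $\varphi$ with $\mathbb E\varphi(A)=1$ and $\mathcal D_N(\varphi)\le2m/\Theta_N$. For $\chi=\varphi-\varphi(0)$, integration by parts and (12) give $\int\chi^2S\le2\beta\int|\chi\chi'|S$. Hence $\int\chi^2S\le4\beta^2\int\varphi'^2S$. Since $k\ge Nm/4$ and $\beta\ge m$, we obtain $\mathbb E\varphi(A)^2/k\le C(\beta/m)^2\mathcal D_N(\varphi)$. This proves (14).

*(ii) Residual sizes.* A *history* $s$ is the word listing the leaves in order of wake-up, with immediate repetitions deleted. The two clocks alternate, so none of their ticks is deleted.

For an ordinary leaf $i$, let $c_i$ count the ticks of the first clock after the last occurrence of $i$, or from the start if there is none. Put $\hat A_i=p(c_i-1)_+$. Once $i$ has woken, its age $A_i$ satisfies $A_i-2p\le\hat A_i\le A_i$. Define

$$
v_i=|\varphi(\hat A_i)-\varphi(0)|,\qquad v_0=\Big(1-\frac1k\sum_{i=1}^kv_i\Big)_+,\qquad \eta=(N\Theta)^{-1/2}.
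$$

For an ordinary leaf, set $a_i=k^{-1/2}$ and $\bar h_i=a_i(v_i+v_0+\eta)$. For a clock, set $a_i=1$ and $\bar h_i=\eta$. Let $h(s)$ be the vector $\bar h(s)$ with the entry of the last letter of $s$ replaced by zero.

The vector $h$ is bounded uniformly in $s$. An ordinary last letter has $v_i=0$, so

$$
\sum_ia_ih_i(s)\ge\tfrac12,\qquad a_ih_i(s)\ge\eta/k\ \text{ unless } i \text{ is the last letter of } s. \tag{15}
$$

Let $\Gamma(s)$ be the sum of the squared increments of $h$ along the prefixes of $s$. We bound its mean growth rate when the counters are computed from the two-sided stationary timers.

A squared increment of $\bar h$ is at most $4/k$ times the sum of the squared increments of $v_1,\dots,v_k$. Over one waiting time $W$ of leaf $i$, the squared increments of $v_i$, including its final drop to zero, sum to at most

$$
3\varphi(0)^2+3\varphi(W)^2+7p\int_0^W\varphi'^2\,da .
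$$

The expectation of this is at most $C\mathcal D_N(\varphi)$. So $\bar h$ contributes a rate of at most $C\mathcal D_N(\varphi)/m$.

The entry replaced by zero equals $\eta$ after a clock tick and $(v_0+\eta)/\sqrt k$ after an ordinary wake-up. Each such entry affects two increments of $h$. Just after a wake-up of the ordinary leaf $i$,

$$
v_0\le\frac1k+|\varphi(0)|+\frac1k\Big|\sum_{j\ne i}\big(1-\varphi(A_j)\big)\Big|+\frac1k\sum_{j\ne i}|\varphi(A_j)-\varphi(\hat A_j)| .
$$

At that moment the ages $A_j$, $j\ne i$, are independent copies of $A$. Moreover,

$$
\mathbb E|\varphi(A_j)-\varphi(\hat A_j)|^2\le2p\int\varphi'(a)^2\Pr(a\le A\le a+2p)\,da\le\frac{4p^2}m\int\varphi'^2S\,da .
$$

Since $p\le m$ and $\mathbb E\varphi(A)^2\ge1$, (14) gives $\mathbb Ev_0^2\le Cm/\Theta$. Ordinary wake-ups occur at rate $k/m$, and all wake-ups at rate at most $N$. The mean growth rate of $\Gamma$ is therefore at most $C_0/\Theta$, with $C_0$ absolute.

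The actual counters agree with the stationary ones once every leaf has woken. Put $\varepsilon=\Theta/(100C_0t)$. By Markov's inequality, the history at time $t$ satisfies $\varepsilon\Gamma\le1/8$ with probability at least $0.9-o(1)$ as $t\to\infty$.

*(iii) Interpolation.* Let $B_0$ bound one increment of $\Gamma$. Call a history $s$ *admissible* if:

- its length is at most $2Nt$;
- $\varepsilon\Gamma(s)\le1/8$;
- every consecutive subword that misses some leaf has length at most $\eta/(2kB_0\varepsilon)$.

The admissible histories form a finite set that is closed under taking prefixes.

The first and third conditions hold at time $t$ with probability tending to one. To see this, split $[0,t]$ into a fixed large number of equal parts, and apply the renewal law of large numbers to each leaf on each part.

Take orthonormal vectors $e_s$ indexed by the admissible histories. Let $s[i]$ be the longest prefix of $s$ that ends in $i$, or the empty word if there is none. Set

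$$
z_i(s)=a_ie_{s[i]},\qquad u_i(s)=\varepsilon h_i(s)\,e_{s[i]},\qquad g_s=\frac\varepsilon4-\varepsilon^2\Gamma(s)\in\Big[\frac\varepsilon8,\frac\varepsilon4\Big].
$$

Add one index $\star$ with $z(\star)=u(\star)=0$ and $g_\star=0$. We claim that, for small $\varepsilon$ and all $s\ne s'$,

$$
g_{s'}-g_s+\langle u(s),z(s)-z(s')\rangle>\tfrac12|u(s)-u(s')|^2. \tag{16}
$$

The right side is $O(\varepsilon^2)$, uniformly in $s$ and $s'$. If either index is $\star$, the left side is at least $\varepsilon/8$ by (15). Otherwise the inner product equals $\varepsilon\sum_{i:\,s[i]\ne s'[i]}a_ih_i(s)$, and there are three cases.

1. Suppose that $s[i]\ne s'[i]$ for every $i$. The left side is at least $\varepsilon/2-\varepsilon/8$.

2. Suppose that $s[i]=s'[i]$ for some $i$, and that $s[j]\ne s'[j]$ for some $j$ other than the last letter of $s$. The part of $s'$ after the common prefix $s[i]$ misses $i$, so $g_{s'}-g_s\ge-\varepsilon\eta/(2k)$. By (15), the left side is at least $\varepsilon\eta/(2k)$.

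3. Suppose that $s[j]=s'[j]$ for every $j$ other than the last letter of $s$. Histories have no immediate repetitions, so $s'$ is $s$ with its last letter removed. The left side equals $\varepsilon^2|h(s)-h(s')|^2=|u(s)-u(s')|^2$, which is positive by (15).

This proves (16). Now define

$$
F(y)=\max_s\Big\{\langle z(s),y\rangle-g_s+\tfrac12|y-u(s)|^2\Big\},\qquad \Phi=F^*,
$$

where the maximum includes $\star$. The function $F$ is finite and $1$-strongly convex. By (16), only the piece $s$ is active at $u(s)$, so $F$ is differentiable there with gradient $z(s)$. Hence

$$
\Phi(z(s))=g_s,\qquad \nabla\Phi(z)=u(s)\iff z=z(s). \tag{17}
$$

In particular, $\min\Phi=\Phi(0)=0$.

Since $g_s\ge\frac12|u(s)|^2$, we have $F(y)\le\frac12|y|^2+\max_s\langle z(s)-u(s),y\rangle$. Taking conjugates,

$$
\Phi(z)\ge\tfrac12\operatorname{dist}\big(z,\operatorname{conv}\{z(s)-u(s)\}\big)^2 .
$$

The set $\{\Phi\le\varepsilon/4\}$ therefore has block radii $r_i\le a_i+O(\sqrt\varepsilon)\le2a_i$, so $\sum_ir_i^2\le12$. Apply Lemma IV.1, starting from the point of the empty history.

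*(iv) The dynamics.* Let $s$ end in $i$, and let $s'$ be $s$ without that letter. The points $z(s)$ and $z(s')$ differ only in block $i$, and $u_i(s)=0$. So $z(s)$ minimizes $\Phi$ over that block. By (4), any other minimizer has the same gradient, and by (17) it equals $z(s)$.

Repeated steps of leaf $i$ approach the block minimum in value, uniformly over starting points in a bounded set. By compactness and uniqueness, every sufficiently long run that starts sufficiently close to $z(s')$ ends within any prescribed distance of $z(s)$. A repeated wake-up of the same leaf only lengthens the run.

There are finitely many admissible histories. Choosing the tolerances backwards from the longest ones gives an $M_0$ for which $\Delta\ge\varepsilon/10$ as long as the history is admissible and the hub is asleep. For large $t$ and a slow hub, this holds at time $t$ with probability at least $1/2$. Since $\varepsilon/10=c\,\Theta/t$, the theorem follows. ∎

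**Remark IV.4.** Theorems III.7 and IV.3(b), with Proposition III.8, give a criterion valid for every law of finite mean. An $O(1/t)$ guarantee that is uniform in the network activity and in the number of steps per wake-up exists exactly when $\chi^2(\mathrm{law}(A)\,\|\,\nu)<\infty$. Its best constant is of order $m(1+\chi^2)$. □

**Remark IV.5.** Extra work per wake-up can worsen the worst case. Let $\nu$ be uniform on $[1,2]$ in the test network. With single steps, Theorem III.4 bounds the loss by $C\log^3N$. With many steps per wake-up, Theorem IV.3 shows that it is of order $N$. □

## V. Conclusions

AsynPDD does not need identical exponential timers. With regular timers, its rate is set by the slowest link, up to a factor that is polylogarithmic in the size and the speed ratio and bounded in the latter. With independent renewal timers and arbitrary work per wake-up, the rate is set by the time constant (9). The limit of that constant is minimized, at a given mean, only by the exponential law.

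Some questions remain open. We do not know whether the term $\log^3\rho$ can be removed while keeping a polylogarithmic dependence on $n$. Theorem III.7 uses $\sum_ir_i^2$, which can exceed $R^2$ by a factor of up to $n$, although the lower bound holds for both. The worst-case instances are stars with a slow hub, and those of Theorem IV.3 have large dimension, so better constants may hold in restricted classes. Communication delays are not covered.
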